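# An Elementary Proof of the Detectability of Line-Search Oracle Attacks in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tondi, Comesaña-Alfaro, Pérez-González and Barni studied the detection of a line search concealed in a batch of independent white Gaussian queries. Their main result concerns a genie-aided test, which knows the eigenvectors of the covariance matrix induced by the attack. When the noise variance is smaller than the host variance, this test detects as few as three aligned queries, provided that the batch size stays below an explicit exponential function of the dimension. We give a short, self-contained proof based on an exact chi-square law, a union bound and one Rayleigh quotient. It needs no limit theorem and no eigenvalue perturbation theory. We also correct an intermediate error estimate of the original analysis and reprove its sufficient condition for the determinant-based test. Finally, in the same model with fixed variances, we show that a test on triples of queries covers the same batch sizes without a genie.**

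***Index Terms*—Adversarial signal processing, chi-square distribution, metadetection, oracle attacks, sample covariance matrix, zero-bit watermarking.**

## I. Introduction

An adversary with black-box access to a binary detector can learn its decision boundary from the answers to suitably chosen queries. In watermarking, such *oracle attacks* allow the watermark to be removed with little distortion [2], [3]. Their basic step is a line search between two signals that receive opposite answers.

### A. Metadetection with dummy queries

A line search leaves nearly collinear points among the queries. A second test, called a *metadetector*, can look for them [4]. The attacker may respond by diluting the search with *dummy* queries that imitate honest traffic. Tondi *et al.* [1] asked how much dilution the defender can tolerate.

They consider $N$ white Gaussian queries of dimension $L$. Under attack, $D$ are dummies and the others belong to one noisy line search. Let $r=\sigma_N^2/\sigma_X^2<1$ be the ratio of the noise variance to the host variance. Their main result [1, Sect. V-B, (24)–(27)] is that, with a suitable threshold, both error probabilities of the *Genie-Aided Metadetector* (GAM) vanish as $L\to\infty$ whenever

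$$
N-D\ge 3\qquad\text{and}\qquad \frac{\log N}{L-1}<\frac{(1-r)^2}{4}. \tag{1}
$$

### B. Contribution

We prove this result under the same hypotheses, with the same constant and for the same test. The GAM takes the minimum of $N$ random variables, each of which is exactly a scaled chi-square variable. False positives are therefore controlled by a union bound. To control false negatives it suffices to exhibit one small eigenvalue, and the equation defining a single aligned query supplies it. The resulting bounds hold for every $L\ge2$.

Section II reviews earlier work, and Section III sets up the model. Section IV-A contains the entire proof of the main result. Section IV-B relates it to the other statements made about the GAM in [1]. Sections IV-C and IV-D treat two tests that need no genie. Section V concludes.

## II. Prior art

Metadetection of oracle attacks was introduced in [4] and extended to mixed batches in [5] and [1]. Related query-monitoring defenses have since appeared in machine learning [6], [7].

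The only earlier derivation of (1) that we know is the one in [1]. It has three parts:

1. A limit theorem replaces the $N$ variables by independent normal ones.
2. The false positive probability is estimated through a product of Gaussian tails and a binomial expansion.
3. The covariance matrix under attack is written out, factorized, and split into signal and noise terms. All its eigenvalues are then located by Weyl's inequalities.

Our proof dispenses with the first part, replaces the second by a union bound, and replaces the third by one test vector. Dropping the first part also closes a gap, because convergence in distribution does not control the exponentially small tails that matter when $N$ is exponential in $L$.

The tools we use are classical. The chi-square law of a quadratic form in a sample covariance matrix is standard [8], and the tail estimate is Chernoff's bound [9], obtained by the usual change of measure. Both are proved below. The closest argument in method is that of Arias-Castro, Bubeck and Lugosi [10, Prop. 2], who combine these facts with a union bound to detect a positively correlated subset of variables. Section IV-C uses the Bartlett decomposition (see [11, Lemma 2]), which we also derive. Testing for alignments through nearly collinear triples is an old idea in spatial statistics; see Kendall and Kendall [12].

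## III. Metadetection of Line Search attacks

### A. Notation

The watermark is $\mathbf w\in\{-\gamma,+\gamma\}^L$, with $\gamma>0$. We assume throughout that $0<\sigma_N^2<\sigma_X^2$, and we set

$$
n=L-1,\qquad m=N-D-2,\qquad r=\sigma_N^2/\sigma_X^2 .
$$

We write $W_k$ for a chi-square variable with $k$ degrees of freedom, divided by $k$. Logarithms are natural, and

$$
h(t)=\tfrac12\,(t-1-\log t),\qquad t>0.
$$

The function $h$ decreases on $(0,1]$, increases on $[1,\infty)$ and vanishes only at $1$. The power series of $-\log t$ in $1-t$ gives

$$
h(t)>\tfrac14(1-t)^2,\qquad 0<t<1. \tag{2}
$$

### B. Formalization of the metatest

The two hypotheses are those of [1, Definitions 1 and 3].

*Definition 1 (Legal batch, $H_0$):* The queries $\mathbf Y_1,\dots,\mathbf Y_N$ are independent, with $\mathbf Y_i\sim\mathcal N(s_i\mathbf w,\sigma_X^2I_L)$ and $s_i\in\{0,1\}$.

*Definition 2 (Attacked batch, $H_1$):* The endpoints $\mathbf Y_1,\mathbf Y_2$ and the $D$ dummies are independent legal queries, with $s_1=1$ and $s_2=0$. The other $m\ge1$ queries, which we call *interior*, are

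$$
\mathbf Y_i=\psi_i\mathbf Y_1+(1-\psi_i)\mathbf Y_2+\mathbf N_i,\qquad 3\le i\le m+2. \tag{3}
$$

The weights $\psi_i\in(0,1)$ are deterministic. The vectors $\mathbf N_i\sim\mathcal N(\mathbf 0,\sigma_N^2I_L)$ are independent of one another, of the endpoints and of the dummies.

Listing the aligned queries first is only a labeling convention, since none of the tests below depends on the order of the batch.

Let $P_F$ be the probability of declaring an attack under $H_0$, and $P_M$ the probability of not declaring one under $H_1$. A test is *asymptotically powerful* if both tend to zero as $L\to\infty$. The parameters $N$, $D$, $s_i$ and $\psi_i$ may depend on $L$.

### C. Covariance-based metadetectors

Under either hypothesis, the vectors $(Y_{1,l},\dots,Y_{N,l})$, $l=1,\dots,L$, are independent and Gaussian, with a common $N\times N$ covariance matrix $C$. Under $H_0$ we have $C=\sigma_X^2I_N$. We denote by $C_1$ its value under $H_1$.

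The sample mean subtracted from $\mathbf Y_i$ in [1] equals $\langle\mathbf Y_i,\mathbf w\rangle\mathbf w/\|\mathbf w\|^2$. The centered query $\mathbf Z_i$ is therefore the orthogonal projection of $\mathbf Y_i$ onto $\mathbf w^\perp$, which we identify with $\mathbb R^n$. The sample covariance matrix is

$$
\Sigma_{\mathbf y}=\tfrac1n\big[\langle\mathbf Z_i,\mathbf Z_j\rangle\big]_{i,j=1}^N .
$$

Let $\mathbf u_1,\dots,\mathbf u_N$ be any deterministic orthonormal eigenbasis of $C_1$. This is the information provided by the genie. The GAM and the *Determinant-based Metadetector* (DM) use the statistics

$$
\Lambda_{\rm GAM}=\min_{1\le j\le N}\mathbf u_j^T\Sigma_{\mathbf y}\mathbf u_j,
\qquad
\Lambda_{\rm DM}=\det\Sigma_{\mathbf y}.
$$

Each test declares an attack when its statistic is at most a threshold $T$.

## IV. Limiting performance of the metadetection

The main result, together with its finite-dimensional form, is as follows.

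**Theorem.** *Consider Definitions 1 and 2, with $0<\sigma_N^2<\sigma_X^2$ and $N-D\ge3$. For every $L\ge2$ and every $T\in(\frac23\sigma_N^2,\sigma_X^2)$, the GAM satisfies*

$$
P_F\le N e^{-n\,h(T/\sigma_X^2)},
\qquad
P_M\le e^{-n\,h(3T/(2\sigma_N^2))}. \tag{4}
$$

*If the variances are fixed and (1) holds for all large $L$, there is a threshold $T\in(\sigma_N^2,\sigma_X^2)$, depending only on the variances, for which both errors vanish exponentially in $L$.*

### A. GAM analysis

For a deterministic $\mathbf u\in\mathbb R^N$, the vector $\sum_iu_i\mathbf Y_i$ is Gaussian, with covariance $(\mathbf u^TC\mathbf u)I_L$ and mean parallel to $\mathbf w$. Projection onto $\mathbf w^\perp$ removes the mean, so

$$
\mathbf u^T\Sigma_{\mathbf y}\mathbf u=\tfrac1n\Big\|\sum_iu_i\mathbf Z_i\Big\|^2\sim(\mathbf u^TC\mathbf u)\,W_n . \tag{5}
$$

The tails of $W_k$ satisfy

$$
\Pr\{W_k\le t\}\le e^{-kh(t)}\quad(0<t<1),
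\qquad
\Pr\{W_k\ge t\}\le e^{-kh(t)}\quad(t>1). \tag{6}
$$

Indeed, let $f_t$ be the density of $\mathcal N(\mathbf 0,tI_k)$. The ratio $f_1(\mathbf x)/f_t(\mathbf x)=t^{k/2}e^{(1-t)\|\mathbf x\|^2/(2t)}$ is at most $e^{-kh(t)}$ on $\{\|\mathbf x\|^2\le kt\}$ when $t<1$, and on $\{\|\mathbf x\|^2\ge kt\}$ when $t>1$. Integrating $f_1\le e^{-kh(t)}f_t$ over the relevant set gives (6).

*False positives.* Under $H_0$, (5) shows that each of the $N$ terms in the minimum is distributed as $\sigma_X^2W_n$. By the union bound and (6),

$$
P_F\le N\Pr\{\sigma_X^2W_n\le T\}\le Ne^{-nh(T/\sigma_X^2)} .
$$

*False negatives.* Let $\mathbf a=(-\psi_3,\ \psi_3-1,\ 1,\ 0,\dots,0)^T$. By (3), $\sum_ia_i\mathbf Y_i=\mathbf N_3$, and hence $\mathbf a^TC_1\mathbf a=\sigma_N^2$. The smallest eigenvalue $\lambda$ of $C_1$ therefore obeys

$$
\lambda\le\frac{\mathbf a^TC_1\mathbf a}{\|\mathbf a\|^2}
=\frac{\sigma_N^2}{1+\psi_3^2+(1-\psi_3)^2}\le\frac23\sigma_N^2 .
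$$

By (5), one of the terms in the minimum is distributed as $\lambda W_n$. The attack can be missed only if this term exceeds $T$, so

$$
P_M\le\Pr\{\tfrac23\sigma_N^2W_n>T\}\le e^{-nh(3T/(2\sigma_N^2))}.
$$

*Choice of the threshold.* By (2) and the continuity of $h$, there is a $t\in(r,1)$ with $\delta=h(t)-(1-r)^2/4>0$. Take $T=t\sigma_X^2$, which lies in $(\sigma_N^2,\sigma_X^2)$. Under (1), the two bounds give

$$
P_F\le e^{-n\delta},\qquad P_M\le e^{-nh(3/2)} .
$$

This proves the theorem. ∎

### B. Comparison with the original conditions

*1) The separate conditions on the two errors.* The false positive argument applies to every $T\in(0,\sigma_X^2)$. Together with (2), it gives

$$
P_F\le\exp\Big\{\log N-\frac{(L-1)(T-\sigma_X^2)^2}{4\sigma_X^4}\Big\}.
$$

This is the asymptotic estimate [1, (17)], now valid for every $L\ge2$, and it yields the sufficient conditions [1, (18)–(19)]. Likewise, $P_M\le e^{-nh(3/2)}$ for every $T>\sigma_N^2$, which yields [1, (23)–(24)]. The bounds [1, (26)–(27)] on the signal-to-noise ratio and on $N$ are rearrangements of (1).

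*2) Variances depending on $L$.* Condition (1) remains sufficient if $r\in(0,1)$ varies with $L$. Take $T=\frac34\sigma_N^2$ and note that

$$
h(3r/4)=h(r)+h(3/4)+\tfrac18(1-r)>\tfrac14(1-r)^2+h(3/4).
$$

Then (4) gives $P_F\le e^{-nh(3/4)}$ and $P_M\le e^{-nh(9/8)}$, whatever the variances.

*3) The false negative exponent.* The intermediate estimate [1, (22)] asserts that $P_M$ is asymptotically at most $\exp\{-mn(T/\sigma_N^2-1)^2/4\}$. This estimate is false in general. A valid replacement is

$$
P_M\le e^{-mn\,h(T/\sigma_N^2)},\qquad T>\sigma_N^2 . \tag{7}
$$

The two exponents agree to second order as $T\downarrow\sigma_N^2$.

To prove (7), let $\mathbf e_i$ be the standard basis vectors, and put $\mathbf a_i=\mathbf e_i-\psi_i\mathbf e_1-(1-\psi_i)\mathbf e_2$ for $3\le i\le m+2$. If $\mathbf v=\sum_ib_i\mathbf a_i$, the numbers $b_i$ are among the coordinates of $\mathbf v$, so (3) gives

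$$
\mathbf v^TC_1\mathbf v=\sigma_N^2\sum_ib_i^2\le\sigma_N^2\|\mathbf v\|^2 .
$$

These vectors $\mathbf v$ form an $m$-dimensional space, which meets the span of the eigenvectors with eigenvalue above $\sigma_N^2$ only at $\mathbf 0$. Hence at least $m$ eigenvalues $\lambda_j$ of $C_1$ are at most $\sigma_N^2$. The vectors $\sum_i(\mathbf u_j)_i\mathbf Z_i$, $j=1,\dots,N$, are jointly Gaussian and uncorrelated, and thus independent. Consequently

$$
P_M=\prod_{j=1}^N\Pr\{\lambda_jW_n>T\}\le\Pr\{\sigma_N^2W_n>T\}^m, \tag{8}
$$

and (6) gives (7).

For a counterexample to [1, (22)], take $N=3$, $D=0$, $\psi_3=1/2$, $\sigma_X^2=10$, $\sigma_N^2=1$ and $T=9$. The claimed bound is $e^{-16n}$. The matrix

$$
C_1=\begin{pmatrix}10&0&5\\0&10&5\\5&5&6\end{pmatrix}
$$

has eigenvalues $10$ and $8\pm\sqrt{54}$. Two of them exceed $9$, so their factors in (8) tend to $1$. Since $9/(8-\sqrt{54})<14$, the remaining factor is, for $n\ge2$, at least

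$$
\Pr\{\chi_n^2>14n\}\ge\Pr\{\chi_2^2>14n\}=e^{-7n}.
$$

Thus $P_M\ge(1-o(1))e^{-7n}$. As the theorem shows, the sufficiency of (1) is unaffected.

### C. DM analysis

The secondary result of [1, Sect. V-A] is that, for fixed variances, the DM can be made asymptotically powerful if $N/L\to p\in(0,1)$ and $N-D\to\infty$. It is obtained there from the central limit theorem for log-determinants of [11]. We show that Markov's inequality is enough.

Assume $N\le L-3$. By Gram–Schmidt orthogonalization, $\det\Sigma_{\mathbf y}=\prod_i(d_i^2/n)$, where $d_i$ is the distance from $\mathbf Z_i$ to the span of its predecessors. This span almost surely has codimension $L-i$ in $\mathbb R^n$.

Condition on the predecessors. For a legal query, an endpoint or a dummy, $d_i^2\sim\sigma_X^2\chi^2_{L-i}$. For an interior query, the convex combination in (3) lies in the span, so $d_i^2\sim\sigma_N^2\chi^2_{L-i}$. These conditional laws do not depend on the predecessors, and so the $d_i$ are independent. It follows that $\Lambda_{\rm DM}\sim cR$ under $H_0$ and $\Lambda_{\rm DM}\sim r^mcR$ under $H_1$, where

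$$
c=\sigma_X^{2N}\prod_{i=1}^N\frac{L-i}{n},\qquad R=\prod_{i=1}^NW_{L-i},
$$

and the factors of $R$ are independent.

We have $\mathrm E\{W_k\}=1$ and, for $k\ge3$, $\mathrm E\{1/W_k\}=k/(k-2)$. Therefore $\mathrm E\{R\}=1$ and

$$
K=\mathrm E\{1/R\}=\prod_{i=1}^N\frac{L-i}{L-i-2}=\frac{(L-1)(L-2)}{(L-N-1)(L-N-2)} .
$$

Fix $\rho\in(r,1)$ and set $T=c\rho^m$. Markov's inequality, applied to $1/R$ and to $R$, gives

$$
P_F\le K\rho^m,\qquad P_M\le(r/\rho)^m .
$$

Hence, for fixed variances, the DM is asymptotically powerful whenever $\limsup N/L<1$ and $N-D\to\infty$.

### D. Metadetection without the genie

Let $L\ge3$. For distinct $i,j,k$, let $d_{ijk}$ be the distance from $\mathbf Z_k$ to the line through $\mathbf Z_i$ and $\mathbf Z_j$. Consider the test that declares an attack when

$$
\min_{i,j,k}\ \frac{d_{ijk}^2}{n-1}\le T .
$$

It uses neither the positions of the aligned queries nor their weights. It can be computed from the inner products in $O(N^2L+N^3)$ arithmetic operations.

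The distance $d_{ijk}$ is the norm of the component of $\mathbf Z_k-(\mathbf Z_i+\mathbf Z_j)/2$ orthogonal to $\mathbf Z_i-\mathbf Z_j$. Under $H_0$, these two vectors are jointly Gaussian and uncorrelated, hence independent. The first has mean zero and covariance $\frac32\sigma_X^2I_n$, so

$$
d_{ijk}^2/(n-1)\sim\tfrac32\sigma_X^2W_{n-1}.
$$

Under $H_1$, $d_{123}$ is the norm of the component of $\mathbf N_3$ orthogonal to both $\mathbf w$ and $\mathbf Z_1-\mathbf Z_2$. As $\mathbf N_3$ is independent of the endpoints, $d_{123}^2/(n-1)\sim\sigma_N^2W_{n-1}$. For $T=t\sigma_X^2$ with $r<t<1$, the union bound and (6) give

$$
P_F\le N^3e^{-(n-1)h(2t/3)},\qquad P_M\le e^{-(n-1)h(t/r)} . \tag{9}
$$

It remains to check that the factor $2/3$ compensates for the factor $N^3$. We claim that

$$
g(r)=h(2r/3)-\tfrac34(1-r)^2>0,\qquad 0<r\le1 .
$$

Since $g'(r)=-(9r^2-11r+3)/(6r)$, the minimum of $g$ on $(0,1]$ is attained at $1$ or at $r_0=(11-\sqrt{13})/18\in(0.41,0.42)$. Now $g(1)=h(2/3)>0$, and

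$$
g(r_0)\ge h(0.28)-\tfrac34(0.59)^2>0.276-0.262>0 .
$$

This proves the claim.

By continuity, we can fix $t\in(r,1)$ with $h(2t/3)>\frac34(1-r)^2$. Condition (1) gives $N^3\le e^{3n(1-r)^2/4}$, so both bounds in (9) vanish exponentially. Therefore, for fixed variances, (1) is also sufficient for this test to be asymptotically powerful.

## V. Conclusions

In the white Gaussian model of [1], the detectability of three aligned queries under (1) follows from a chi-square law, a union bound and one Rayleigh quotient. The argument gives explicit error bounds in finite dimension. For fixed variances, a scan over triples tolerates the same batch sizes without side information.

All the conditions obtained here are sufficient ones, and we have not determined the largest batch size that a test without a genie can tolerate. That question and the extension to correlated or non-Gaussian hosts are left for future work.
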